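# Online Convex Optimization with Switching Cost in High Dimension: One Stale Subgradient Gives Competitive Ratio $\tilde\Theta(d+L\sqrt d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online convex optimization with Euclidean switching cost is considered in $\mathbb R^d$, for nonnegative $L$-Lipschitz convex costs of which only one value and one subgradient are revealed per round. When these arrive after the action is taken (the stale setting), a deterministic algorithm with competitive ratio $O(d+L\sqrt{d\log d})$ is derived, and every randomized algorithm is shown to have ratio $\Omega(d+L\sqrt d)$. Thus, for $L\le\sqrt{d/\log d}$, one stale subgradient is order-wise as good as seeing the whole function before acting. When the current cost is instead probed at the previous action (the fresh setting), the optimal deterministic ratio is $\Theta(Ld)$ for $L\ge1$. For an arbitrary switching norm and an arbitrary symmetric convex body of subgradients, the optimal stale ratio is $\Theta(d)$ plus, up to polylogarithmic factors in $d$, a vector balancing constant. No bound depends on the horizon or on smoothness.

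## I. Introduction

In online convex optimization with switching cost (OCO-S), convex functions $f_t:\mathbb R^d\to[0,\infty)$ arrive one at a time. An algorithm starts at $x_0=0$, chooses actions $x_t$, and pays

$$\sum_{t=1}^T \big(f_t(x_t)+\|x_t-x_{t-1}\|\big).\tag{1}$$

The two terms are the hitting cost and the switching cost. The model arose in capacity provisioning for data centers [2]. There an operator can measure the cost of the configuration in use, but rarely knows the whole cost function in advance. This paper asks how much competitive ratio is lost for that reason.

### A. Prior Work

With full information, $f_t$ is known before $x_t$ is chosen. Ratio $2$ is then achievable for $d=1$ [3]. For general $d$, the problem is closely tied to convex body chasing [4]. Steiner point algorithms achieve ratio $O(d)$ [5], [6], and Christianson [7] proved a matching $\Omega(d)$ lower bound in every norm.

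Senapati and Vaze [8] considered strongly convex costs with several stale gradients per round. Shah, Chandrasekhar and Vaze [1] introduced the frugal settings studied here, with a single value and gradient per round. For $d=1$ and $M$-smooth costs on $[0,1]$, they obtained ratio $O(M)$ with a fresh gradient. For costs that are also $L$-Lipschitz, they obtained $O(M+L)$ with a stale gradient.

In higher dimension, one can run the algorithm of [6] on the truncated tangent planes of the costs, and pay $L$ per unit of movement for the missing information. This gives ratio $O((1+L)d)$ in both frugal settings, and we know of no better horizon-independent bound in the literature. By [7], no argument that charges the missing information to movement in this way can do better.

More is known when the comparator does not move. Nested convex bodies can be chased with ratio $\Theta(\sqrt d)$ [9], [10], and horizon-free small-loss regret bounds hold against a fixed point [11]. The gap between [10] and [7] shows that such guarantees need not survive against a moving comparator.

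### B. Our Contributions

We show that the dimension and the lack of information contribute *additively* to the competitive ratio, provided that each cost is observed at the point where it is paid. The first three results are for the Euclidean norm and $L$-Lipschitz costs.

- In the stale setting, the optimal ratio is $O(d+L\sqrt{d\log d})$ and $\Omega(d+L\sqrt d)$. The upper bound is deterministic, and the lower bound allows randomization.
- In the fresh setting with $L\ge1$, the optimal deterministic ratio is $\Theta(Ld)$. For $L\ge\sqrt d$, a stale subgradient is therefore better than a fresh one by a factor $\Omega(\sqrt{d/\log d})$.
- With $k\le d/4$ freely placed queries per round, the optimal ratio is $O(d+L\sqrt{d\log d}/k)$ and $\Omega(d+L\sqrt d/k)$.
- For any norm and any symmetric convex body of subgradients, the optimal stale ratio is $O(d+\beta\log^{7/2}d)$ and $\Omega(d+\beta/\log d)$. Here $\beta$ is the vector balancing constant of that body in the dual norm.

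All upper bounds use one algorithm, which controls the hitting cost and the switching cost at the same time.

## II. System Model

Let $\|\cdot\|_*$ be the dual of the switching norm, with unit ball $B_*$. Let $|\cdot|$ be the Euclidean norm, with unit ball $B_2$. Fix a known origin-symmetric convex body $G\subset\mathbb R^d$.

**Assumption A1.** Each $f_t:\mathbb R^d\to[0,\infty)$ is convex, and all its subgradients lie in $G$.

The *Euclidean case* is $\|\cdot\|=|\cdot|$ and $G=LB_2$. A *query* to $f_t$ at $x$ returns $f_t(x)$ and one subgradient there. The horizon $T$ is not known in advance. We consider three information settings, the first two from [1].

(a) **Fresh gradient setting:** $f_t$ is queried at $x_{t-1}$, and then $x_t$ is chosen.

(b) **Stale gradient setting:** $x_t$ is chosen, and then $f_t$ is queried at $x_t$.

(c) **Multiple gradient setting:** $f_t$ is queried at $k$ adaptively chosen points, and then $x_t$ is chosen.

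Let $C_{\mathcal A}$ be the cost (1) of an algorithm $\mathcal A$, taken in expectation if $\mathcal A$ is randomized, and let $C_{\rm OPT}$ be the offline minimum. The competitive ratio $\mu_{\mathcal A}$ is the least $\mu$ such that $C_{\mathcal A}\le\mu\, C_{\rm OPT}$ on every input. Assumption A1 is in force throughout. Asymptotic statements assume $d\ge2$ and hide only absolute constants.

## III. Algorithm

Our algorithm, the **Corrected Steiner Point (CSP)**, solves the following problem. In round $t$ it outputs a point $z_t$, and then receives an affine function $\ell_t(y)=b_t-a_t\cdot y$ with $a_t\in G$.

Fix an invertible matrix $A$ with $G\subseteq AB_2$. With $\xi$ a standard Gaussian vector, set

$$\Gamma=\mathbb E\|A\xi\|_*,\qquad w=\max_{|e|=1}\|Ae\|_*,$$

$$K=\sqrt{20\ln(10d)},\qquad r=\max\{1,\;2\Gamma+(K+1)w\}.$$

The change of variables $x\mapsto A^{\top}x$ lets us take $A=I$ when describing and analyzing CSP. Then $|a_t|\le1$ and $\|a_t\|_*\le w\le r$.

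Let $\varphi$ be the standard Gaussian density, and let $U_\rho$ be the uniform density on $\rho B_*$. Put $\chi(\theta)=(1-\operatorname{dist}(\theta,2\Gamma B_*))_+$, where the distance is Euclidean. Let $\nu_0$ and $\pi_0$ be the probability densities proportional to $\varphi\chi$ and $\varphi\mathbf 1_{rB_*}$, and define

$$\nu=\nu_0*U_r,\qquad \pi=\pi_0*U_r .$$

Both are symmetric and supported in $2rB_*$.

For $\theta\in5rB_*$, the *dual work function* of the pairs $(a_i,b_i)_{i\le t}$ is

$$V_t(\theta)=\max\Big\{\sum_{i\le t}\lambda_ib_i:\ \lambda\in[0,1]^t,\ \Big\|\theta+\sum_{i=j}^t\lambda_ia_i\Big\|_*\le5r\ \text{ for }1\le j\le t\Big\},$$

with $V_0=0$. It is concave in $\theta$. Its Steiner point is $S(V_t)=-\int\nabla V_t\,d\nu$. Apart from the choice of $\nu$, this is Sellke's functional Steiner point [6].

**Algorithm 1 (CSP).** Start with $V_0=V'_0=0$. For $t=1,2,\dots$:

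1. Set $s_t=S(V_{t-1})$ and $u_t=S(V'_{t-1})$. Output $z_t=s_t+u_t$.
2. Receive $(a_t,b_t)$ and form $V_t$.
3. Set $D_t=(2K+8)\int(V_t-V_{t-1})\,d\pi$ and $b'_t=\ell_t(s_t)-D_t$.
4. Let $V'_t$ be the dual work function of the pairs $(a_i,b'_i)_{i\le t}$.

The amount $D_t$ is the part of the loss at $s_t$ that can be charged to the growth of $V_t$. A second Steiner point $u_t$ is run on whatever is left over. CSP stores past feedback and evaluates integrals exactly; we make no claim about its running time.

**Theorem 1.** *Let $d\ge1$. For any affine functions $\ell_t$ with slopes in $G$ and any path $0=y_0,y_1,\dots,y_T$, put $F=\sum_t\ell_t(y_t)_+$ and $P=\sum_t\|y_t-y_{t-1}\|$. Then $z_1=0$ and*

$$\sum_{t=1}^T\ell_t(z_t)_+\le(2K+9)(F+5rP),\qquad\sum_{t=1}^T\|z_{t+1}-z_t\|\le\frac{2d}{r}(F+5rP).$$

The proof is in Appendix A. As in [9] and [6], the difficult rounds are those in which $V_t$ grows only on a small cap. We bound the leftover $b'_t$ by a small multiple of the curvature of $V_{t-1}$ along $a_t$.

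This curvature is hard to control directly, because a tangent plane constrains the comparator from one side only. However, $V'_T(0)$ involves only weights $\lambda_t$ for which the partial sums of $\lambda_ta_t$ are bounded. Such weights can be perturbed both up and down, which makes the constraints effectively two-sided. A random walk argument then gives $V'_T(0)\le V_T(0)/(2d)$, so the second Steiner point can afford to lose a factor $d$.

## IV. Fresh Gradient Setting

Here we give CSP the tangent plane of $f_t$ at $x_{t-1}=z_t$, and play $x_t=z_{t+1}$.

**Theorem 2.** *In the Euclidean case of setting (a) with $L\ge1$, CSP has competitive ratio $O(Ld)$, and every deterministic algorithm has competitive ratio $\Omega(Ld)$.*

The lower bound uses the fact that the algorithm pays at a point that it has not examined. The adversary adds a steep valley along the segment from $x_{t-1}$ to the comparator, which the query cannot detect. With two possible comparators, the algorithm is forced to pay order $L$ per unit of useful movement, and [7] applies. The proof is in Appendix B.

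## V. Stale Gradient Setting

Here we play $x_t=z_t$, and give CSP the tangent plane of $f_t$ at $x_t$.

**Theorem 3.** *In setting (b), $\mu_{\rm CSP}\le10d+5r(2K+9)$. In the Euclidean case, for every $L>0$,*

$$\mu_{\rm CSP}=O\big(d+L\sqrt{d\log d}\big).$$

*The Euclidean bound is also achievable when the algorithm and the offline optimum are confined to a closed convex set $X\ni0$.*

The proof is in Appendix C. For $d=1$, the explicit bound is $O(1+L)$, whatever the smoothness $M$. This is compatible with the $\Omega(M)$ construction of [1], whose functions have Lipschitz constant of order $M$.

### A. Lower Bound on Competitive Ratio

For linearly independent $a_1,\dots,a_m\in G$, define

$$Q(a_1,\dots,a_m)=\{(a_1\cdot y,\dots,a_m\cdot y):\|y\|\le1\}\subset\mathbb R^m .$$

**Theorem 4.** *Every randomized algorithm has ratio $\Omega(d)$, even with full information. In setting (b), it also has ratio at least $\frac m6\operatorname{vol}_m(Q)^{1/m}$ for every such set $Q$. In the Euclidean case of setting (b), the ratio is therefore $\Omega(d+L\sqrt d)$.*

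The proof is in Appendix D. By Theorems 3 and 4, when $L\le\sqrt{d/\log d}$ the optimal Euclidean ratio is $\Theta(d)$, both with one stale subgradient and with full information.

### B. Arbitrary Norms

The vector balancing constant of $G$ in the dual norm is

$$\beta=\sup_{n}\ \sup_{a_1,\dots,a_n\in G}\ \min_{\varepsilon\in\{\pm1\}^n}\Big\|\sum_i\varepsilon_ia_i\Big\|_* .$$

**Theorem 5.** *For every norm and every $G$, the optimal ratio $\mu^*$ in setting (b), deterministic or randomized, satisfies*

$$\Omega\big(d+\beta/\log d\big)\le\mu^*\le O\big(d+\beta\log^{7/2}d\big).$$

*For the $\ell_1$ switching norm and $G=LB_2$, $\mu^*=\Theta(d+L\log d)$.*

The proof is in Appendix E. In the $\ell_1$ case, the general bound of Theorem 3 is tight up to a constant. Since $\beta=O(L\sqrt{\log d})$ in that case [17], some logarithmic factor in the upper bound of Theorem 5 is necessary.

## VI. Multiple Gradient Setting

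**Theorem 6.** *In the Euclidean case of setting (c), for every $k\ge1$ there is a deterministic algorithm with ratio $O(d+L\sqrt{d\log d}/k)$. For $k\le d/4$, every randomized algorithm has ratio $\Omega(d+L\sqrt d/k)$.*

Thus $\lceil L\sqrt{(\log d)/d}\,\rceil$ queries per round recover the full-information ratio. The proof is in Appendix F.

## VII. Conclusions

For Lipschitz convex costs, acting on one stale subgradient adds a term to the full-information ratio $\Theta(d)$. Up to logarithmic factors, that term is the vector balancing constant of the possible subgradients. For deterministic algorithms in Euclidean space, the location of the query matters more than its timing: probing the current cost at the previous action multiplies the ratio by $L$. A factor $\sqrt{\log d}$ remains between our Euclidean bounds on the term involving $L$, and we have not determined the randomized ratio in the fresh setting.

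## Appendix A: Proof of Theorem 1

The definition of $V_t$ gives

$$V_t(\theta)=\max\{V_{t-1}(\theta+\lambda a_t)+\lambda b_t:\ \lambda\in[0,1],\ \theta+\lambda a_t\in5rB_*\}.\tag{2}$$

Hence $\Delta_t:=V_t-V_{t-1}\ge0$. Being finite and concave on $5rB_*$, each $V_t$ is Lipschitz on $4rB_*$. For every symmetric probability measure $\tau$ on $5rB_*$, Jensen's inequality gives

$$\sum_t\int\Delta_t\,d\tau=\int V_T\,d\tau\le V_T(0).\tag{3}$$

Call $\lambda\in[0,1]^T$ *admissible* if $p_t:=\sum_{i>t}\lambda_ia_i$ lies in $5rB_*$ for $0\le t\le T$. Then $V_T(0)$ and $V'_T(0)$ are the maxima of $\sum_t\lambda_tb_t$ and $\sum_t\lambda_tb'_t$ over the same set of admissible vectors. For admissible $\lambda$ and any path with $y_0=0$, summation by parts gives

$$\Big|\sum_t\lambda_ta_t\cdot y_t\Big|=\Big|\sum_tp_{t-1}\cdot(y_t-y_{t-1})\Big|\le5r\sum_t\|y_t-y_{t-1}\|.\tag{4}$$

Since $b_t=\ell_t(y_t)+a_t\cdot y_t$, it follows that

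$$V_T(0)\le F+5rP.\tag{5}$$

The first lemma adapts the analysis of [6]. It assumes nothing about the numbers $b_t$, so it also applies to $V'_t$, $u_t$ and $b'_t$.

**Lemma 1.** *We have $\sum_t\|s_{t+1}-s_t\|\le\frac dr V_T(0)$ and $\ell_t(s_{t+1})\le\int\Delta_t\,d\nu$.*

*Proof.* Let $\psi\ge0$ be Lipschitz near $rB_*$, and let $\|e\|_*\le1$. For small $h>0$ we have $rB_*+he\subseteq(r+h)B_*$, so

$$\int_{rB_*+he}\psi-\int_{rB_*}\psi\le\int_{(r+h)B_*\setminus rB_*}\psi .$$

Divide by $h\operatorname{vol}(rB_*)$, let $h\downarrow0$, and maximize over $e$. This gives $\|\int\nabla\psi\,dU_r\|\le\frac dr\int\psi\,d\tau_r$, where $\tau_r$ is the cone probability measure on the boundary of $rB_*$. Apply this to $\psi=\Delta_t(\theta+\cdot)$ and average over $\theta\sim\nu_0$:

$$\|s_{t+1}-s_t\|\le\frac dr\int\Delta_t\,d(\nu_0*\tau_r).$$

The first claim now follows from (3).

For the second claim, fix $\theta\in2rB_*$ at which $V_t$ is differentiable. The function $g(\lambda)=V_{t-1}(\theta+\lambda a_t)+\lambda b_t$ is concave on $[0,2]$. By (2), for $0\le h\le1$,

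$$V_t(\theta+ha_t)+hb_t=\max_{[h,1+h]}g .$$

On $[0,1]$ we have $g\le V_t(\theta)$. For $\lambda\in[1,1+h]$, concavity gives

$$g(\lambda)\le g(1)+(\lambda-1)\big(g(1)-g(0)\big)\le V_t(\theta)+h\Delta_t(\theta).$$

Letting $h\downarrow0$ yields $b_t+a_t\cdot\nabla V_t(\theta)\le\Delta_t(\theta)$. Integrating against $\nu$ proves the claim. ∎

Write $a_t=|a_t|e_t$ with $|e_t|=1$. For $\theta\in4rB_*$, define

$$c_t(\theta)=2V_{t-1}(\theta)-V_{t-1}(\theta+Ke_t)-V_{t-1}(\theta-Ke_t),$$

which is nonnegative by concavity. Put $\omega_t=\int c_t\,d\pi$ and $\delta=(K+1)\exp(-K^2/2)\le1$.

**Lemma 2.** *$b'_t\le2\delta|a_t|\omega_t$.*

*Proof.* By Markov's inequality, $\int\varphi\chi\ge1/2$. The function $\chi$ is $1$-Lipschitz and supported in $(2\Gamma+w)B_*$. With $z=e_t\cdot\theta$, we therefore have

$$e_t\cdot\nabla\nu_0(\theta)\le2\big(1+(-z)_+\big)\varphi(\theta)$$

almost everywhere on that support. There, both $\theta$ and $\theta+Ke_t$ lie in $rB_*$, on which $\varphi\le\pi_0$. If $z<-K$, then

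$$(1+|z|)\varphi(\theta)=(1+|z|)\exp(-K|z|+K^2/2)\,\varphi(\theta+Ke_t)\le\delta\,\varphi(\theta+Ke_t).$$

Consequently, almost everywhere,

$$e_t\cdot\nabla\nu_0(\theta)\le2(K+1)\pi_0(\theta)+2\delta\,\pi_0(\theta+Ke_t).$$

Integrating by parts and using $\Delta_t\ge0$,

$$a_t\cdot(s_{t+1}-s_t)=\int(\Delta_t*U_r)\,(a_t\cdot\nabla\nu_0)\le2|a_t|\int\big[(K+1)\Delta_t(\theta)+\delta\,\Delta_t(\theta-Ke_t)\big]\,d\pi(\theta).$$

Since $V_t$ is concave and $V_t\ge V_{t-1}$,

$$V_t(\theta-Ke_t)\le2V_t(\theta)-V_{t-1}(\theta+Ke_t).$$

This says that $\Delta_t(\theta-Ke_t)\le2\Delta_t(\theta)+c_t(\theta)$.

Finally, $\ell_t(s_t)=\ell_t(s_{t+1})+a_t\cdot(s_{t+1}-s_t)$ and $\nu\le2\pi$. With Lemma 1, we obtain

$$\ell_t(s_t)\le\big(2+2(K+1)+4\delta\big)\int\Delta_t\,d\pi+2\delta|a_t|\omega_t\le D_t+2\delta|a_t|\omega_t.\qquad∎$$

The next lemma is the main step. Its covariance contraction is reminiscent of the self-balancing walk of [15].

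**Lemma 3.** *Let $\alpha=\frac1{10d}$ and $\kappa=\frac1{960\,d^4K^2(K+1)}$. For every admissible $\lambda$,*

$$\alpha\sum_t\lambda_tb_t+\kappa\sum_t\lambda_t|a_t|\omega_t\le V_T(0).$$

*Proof.* Let $\tilde\pi=\pi_0*U_{r(1+1/d)}$, which is symmetric and supported in $3rB_*$. For $h\in2rB_*$, define

$$\Omega_t(h)=\int V_t(\theta+h)\,d\tilde\pi(\theta).$$

If $\|h\|_*\le r/d$, then $U_{r(1+1/d)}(\cdot-h)\ge(1+1/d)^{-d}U_r\ge U_r/3$. Hence $\tilde\pi(\cdot-h)\ge\pi/3$. Since $c_t\ge0$, for such $h$,

$$2\Omega_{t-1}(h)-\Omega_{t-1}(h+Ke_t)-\Omega_{t-1}(h-Ke_t)\ge\omega_t/3.\tag{6}$$

Set

$$m_t=\lambda_t|a_t|,\qquad\zeta=\frac{\alpha}{K+1},\qquad\sigma=\frac1{8d^3},\qquad q=\frac{\sigma\zeta}{K^2}=12\kappa .$$

Define a random walk backward in time, starting from $v_T=0$. Given $v_t$, let

$$\hat v_t=(I-\zeta m_te_te_t^{\top})\,v_t .$$

If $|\hat v_t|\le\frac1{2d}$, let $v_{t-1}$ be $\hat v_t+Ke_t$ or $\hat v_t-Ke_t$, each with probability $qm_t/2$, and $\hat v_t$ otherwise. If $|\hat v_t|>\frac1{2d}$, let $v_{t-1}=\hat v_t$.

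By induction, $\mathbb Ev_t=0$ and $|\hat v_t|\le|v_t|\le K+1$. Also $\mathbb Ev_tv_t^{\top}\preceq\sigma I$, because this bound at time $t$ implies

$$\mathbb Ev_{t-1}v_{t-1}^{\top}\preceq\sigma(I-\zeta m_te_te_t^{\top})+qm_tK^2e_te_t^{\top}=\sigma I .$$

Thus $\mathbb E|\hat v_t|^2\le d\sigma$, and Markov's inequality gives

$$\Pr\big(|\hat v_t|\le\tfrac1{2d}\big)\ge\tfrac12.\tag{7}$$

We have $\|\alpha p_t\|_*\le\frac r{2d}$, while $\|v_t\|_*$ and $\|\hat v_t\|_*$ are at most $(K+1)w\le r$. So every argument of $\Omega$ below lies in $2rB_*$.

Consider the random multiplier $\Lambda_t=\lambda_t(\alpha-\zeta\,e_t\cdot v_t)$. It lies in $[0,2\alpha]\subset[0,1]$, has mean $\alpha\lambda_t$, and satisfies

$$\alpha p_t+v_t+\Lambda_ta_t=\alpha p_{t-1}+\hat v_t .$$

Using $\Lambda_t$ in (2) gives

$$\mathbb E\,\Omega_t(\alpha p_t+v_t)\ge\mathbb E\,\Omega_{t-1}(\alpha p_{t-1}+\hat v_t)+\alpha\lambda_tb_t .$$

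On the event in (7), $\|\alpha p_{t-1}+\hat v_t\|_*\le r/d$, so (6) applies. Therefore

$$\mathbb E\,\Omega_{t-1}(\alpha p_{t-1}+\hat v_t)\ge\mathbb E\,\Omega_{t-1}(\alpha p_{t-1}+v_{t-1})+\frac12\cdot\frac{qm_t}2\cdot\frac{\omega_t}3 .$$

Add the last two inequalities over $t$. Since $p_T=v_T=0$, $\Omega_0=0$ and $\Omega_T(0)\le V_T(0)$, the lemma follows. ∎

**Lemma 4.** *$V'_T(0)\le V_T(0)/(2d)$.*

*Proof.* Choose an admissible $\lambda$ with $\sum_t\lambda_tb'_t=V'_T(0)\ge0$. We have $b_t=b'_t+D_t+a_t\cdot s_t$ and $D_t\ge0$. Apply (4) to the path $s_t$, with $s_0=s_1=0$, and use Lemma 1:

$$\sum_t\lambda_tb_t\ge\sum_t\lambda_ta_t\cdot s_t\ge-5d\,V_T(0).$$

Lemma 3 now gives $\kappa\sum_t\lambda_t|a_t|\omega_t\le\frac32V_T(0)$. By Lemma 2,

$$V'_T(0)\le\frac{3\delta}{\kappa}V_T(0)=2880\,d^4K^2(K+1)^2\exp(-K^2/2)\,V_T(0).$$

Since $K\ge6$, we have $K^2(K+1)^2\le\exp(K^2/4)$. Also $\exp(-K^2/4)=(10d)^{-5}$. The coefficient of $V_T(0)$ is therefore less than $1/(2d)$. ∎

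*Proof of Theorem 1.* By Lemma 1 applied to $V'$,

$$\ell_t(z_t)=D_t+b'_t-a_t\cdot u_t\le D_t+\int(V'_t-V'_{t-1})\,d\nu+r\|u_{t+1}-u_t\| .$$

The right side is nonnegative, so it also bounds $\ell_t(z_t)_+$. Summing, and using (3) and Lemmas 1 and 4,

$$\sum_t\ell_t(z_t)_+\le(2K+8)V_T(0)+(d+1)V'_T(0)\le(2K+9)V_T(0).$$

By the same lemmas, the movement is at most $\frac dr\big(V_T(0)+V'_T(0)\big)\le\frac{2d}rV_T(0)$. Inequality (5) completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Take $A=LI$. Then $\Gamma\le L\sqrt d$ and $w=L$, so $r=O(1+L\sqrt d)$. Tangent planes satisfy $(\ell_t)_+\le f_t$, and

$$f_t(x_t)\le\ell_t(z_t)+L|z_{t+1}-z_t| .$$

Applying Theorem 1 to the offline path gives ratio at most $5r(2K+9)+10d(L+1)=O(Ld)$.

**Lower bound.** In convex body chasing, closed convex sets arrive online, and a player must move into each one while minimizing the distance traveled. We use the following result.

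**Fact 1** ([7, Theorem 1]). *There is an absolute $c>0$ such that, for every $n\ge2$ and every norm on $\mathbb R^n$, every possibly randomized algorithm for convex body chasing has competitive ratio at least $cn$.*

Taking $c\le1$ makes this true for $n=1$ as well.

Let $\mathcal A$ be a deterministic algorithm in setting (a) with ratio $\mu$. We turn it into a chaser in $\mathbb R^{d-1}$. Write $\bar x$ for the first $d-1$ coordinates of $x$.

Let $Z_1,\dots,Z_T$ be the requests, and let $O_t$ be the offline optimum for the first $t$ of them. While $O_t=0$ the chaser stays at the origin, so we may assume $O_1>0$. Let $h_t$ be the least integer power of $2$ that is at least $O_t$, and set

$$H_t=\{y\in Z_t:|y|\le h_t\}\times[-h_t,h_t].$$

In round $t$, give $\mathcal A$ the value and the minimum-norm subgradient of $L\operatorname{dist}(\cdot,H_t)$ at $x_{t-1}$. When $\mathcal A$ returns $x_t$, the chaser moves to the point of $Z_t$ nearest to $\bar x_t$. This rule is online. With $\rho_t=\operatorname{dist}(x_t,H_t)$, its cost is at most

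$$\sum_t|\bar x_t-\bar x_{t-1}|+2\sum_t\rho_t.\tag{8}$$

*Two inputs with this feedback.* Call a maximal interval on which $h_t$ equals some $h$ a phase. During that phase, follow an optimal path for all requests up to the end of the phase. This path has length at most $h$, so it stays within distance $h$ of the origin. Passing through the origin between phases gives points $y_t\in Z_t$ with $|y_t|\le h_t$ and total length at most $4h_T$. The paths $y_t^\pm=(y_t,\pm h_t)\in H_t$ then have length at most $5h_T\le10\,O_T$. Define

$$f_t^\pm(x)=L\max\big\{\operatorname{dist}(x,H_t),\ \operatorname{dist}(x,[x_{t-1},y_t^\pm])\big\}.$$

These functions satisfy A1 and vanish at $y_t^\pm$. Each dominates $L\operatorname{dist}(\cdot,H_t)$, with equality at $x_{t-1}$, so the feedback given to $\mathcal A$ is valid for both inputs. Hence $\mathcal A$ plays the points $x_t$ on both, and its two costs sum to at most $20\mu O_T$.

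Let $E_t$ be the sum of the distances from $x_t$ to the two segments $[x_{t-1},y_t^\pm]$. Then

$$L\sum_tE_t\le20\mu O_T,\qquad L\sum_t\rho_t\le10\mu O_T.\tag{9}$$

**Case 1: $|x_{t-1}|\le4h_t$.** Write $x_{t-1}=(\bar x_{t-1},v)$ and $g=y_t-\bar x_{t-1}$, so that $|v|\le4h_t$ and $|g|\le5h_t$. There are $\gamma_\pm\in[0,1]$ such that the distances from $x_t-x_{t-1}$ to the two vectors $\gamma_\pm(g,\pm h_t-v)$ sum to $E_t$. Subtracting these two vectors gives

$$|\gamma_+-\gamma_-|\,|g|\le E_t,\qquad\big|(\gamma_++\gamma_-)h_t-(\gamma_+-\gamma_-)v\big|\le E_t .$$

Multiplying the second inequality by $|g|$ and using the first,

$$(\gamma_++\gamma_-)h_t|g|\le(|g|+|v|)E_t\le9h_tE_t .$$

Therefore $|\bar x_t-\bar x_{t-1}|\le\gamma_+|g|+E_t\le10E_t$.

**Case 2: $|x_{t-1}|>4h_t$.** Then $t\ge2$, and both $H_{t-1}$ and $H_t$ lie in $2h_tB_2$. So $\rho_{t-1}\ge|x_{t-1}|/2>2h_t$, and $|x_t|\le\rho_t+2h_t$. Hence $|x_t-x_{t-1}|\le3\rho_{t-1}+\rho_t$.

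Combining the two cases with (9), the cost (8) is at most

$$10\sum_tE_t+6\sum_t\rho_t\le\frac{260\mu}{L}\,O_T .$$

Fact 1 gives $\mu\ge c(d-1)L/260$. ∎

## Appendix C: Proof of Theorem 3

The tangent plane satisfies $\ell_t(z_t)=f_t(x_t)$ and $(\ell_t)_+\le f_t$. Apply Theorem 1 to the offline path. Since $r\ge1$,

$$C_{\rm CSP}\le\Big(2K+9+\frac{2d}r\Big)\,5r\,C_{\rm OPT},$$

which is the first claim. In the Euclidean case, $A=LI$ gives $r=O(1+L\sqrt d)$, and $K=O(\sqrt{\log d})$.

For a constraint set $X$, we use the reduction of Cutkosky and Orabona [14]. Play the Euclidean projection $x_t$ of $z_t$ onto $X$. Let $g_t$ be the observed subgradient, and let $n_t$ be the unit vector along $z_t-x_t$, or zero if the two points coincide. Run CSP with $G=2LB_2$ on

$$\ell_t(y)=f_t(x_t)+(g_t+Ln_t)\cdot(y-x_t).$$

For $y\in X$ we have $n_t\cdot(y-x_t)\le0$, so $\ell_t\le f_t$ on $X$. Since $|g_t|\le L$, we also have $\ell_t(z_t)\ge f_t(x_t)$. Projection does not increase movement, so the same calculation applies. ∎

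## Appendix D: Proof of Theorem 4

Let $\mathcal A$ be any algorithm, possibly with full information. Choose an integer $N$ with $B_*\subseteq NG$. We build a chaser from $\mathcal A$ as follows.

On a request $Z$, give $\mathcal A$ the function $\frac1N\operatorname{dist}_{\|\cdot\|}(\cdot,Z)$ for $N$ rounds. This function satisfies A1. Among the $N$ actions take the one closest to $Z$, and move to a point of $Z$ nearest to it. The distance between these two points is at most the hitting cost of the $N$ rounds. So the chaser pays at most $2C_{\mathcal A}$. The offline optimum for the functions is at most that for the bodies, and Fact 1 gives $\mu_{\mathcal A}\ge cd/2$.

For the second bound, draw $b$ uniformly from $Q$ and let $f_i(x)=|a_i\cdot x-b_i|$ for $i\le m$. Some point of norm at most $1$ has zero hitting cost, so $C_{\rm OPT}\le1$.

Fix the algorithm's random seed. In setting (b), $x_i$ is a function of $b_1,\dots,b_{i-1}$. The Laplace law maximizes differential entropy $h$ for a given first absolute moment, so $h(Y)\le\ln(6\,\mathbb E|Y|)$. By the chain rule,

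$$\ln\operatorname{vol}_m(Q)=\sum_ih(b_i\mid b_1,\dots,b_{i-1})\le\sum_ih(b_i-a_i\cdot x_i)\le\sum_i\ln\big(6\,\mathbb Ef_i(x_i)\big).$$

The AM–GM inequality gives $\sum_i\mathbb Ef_i(x_i)\ge\frac m6\operatorname{vol}_m(Q)^{1/m}$. Averaging over the seed proves the claim.

In the Euclidean case, let $a_1,\dots,a_d$ be $L$ times the coordinate vectors. Then $Q=LB_2$ contains a cube of side $2L/\sqrt d$, so the ratio is at least $L\sqrt d/3$. ∎

## Appendix E: Proof of Theorem 5

The polar of $Q(a_1,\dots,a_m)$ is $Q^\circ=\{x\in\mathbb R^m:\|\sum_ix_ia_i\|_*\le1\}$. We use two known results.

**Fact 2** (Dadush, Nikolov, Talwar and Tomczak-Jaegermann [12]). *The factorization bound and the volume lower bound for vector balancing are nearly tight:*

$$\inf_{A:\,G\subseteq AB_2}\mathbb E\|A\xi\|_*=O(\beta\log^{5/2}d),\qquad\beta=O(\log d)\,\sup_{m,\ a_1,\dots,a_m\in G}\operatorname{vol}_m(Q^\circ)^{-1/m}.$$

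**Fact 3** (Bourgain and Milman [13]). *Every symmetric convex body $Q\subset\mathbb R^m$ satisfies $(\operatorname{vol}_mQ\cdot\operatorname{vol}_mQ^\circ)^{1/m}=\Omega(1/m)$.*

There is a vector $y$ with $\|y\|=1$ and $|A^{\top}y|=w$. Hence $\Gamma\ge\mathbb E|y\cdot A\xi|\ge w/2$, and $r=O(1+K\Gamma)$. Theorem 3 gives ratio $O(d+\Gamma\log d)$, and the first part of Fact 2 gives the upper bound.

By Theorem 4 and Fact 3, the ratio is $\Omega(d+\operatorname{vol}_m(Q^\circ)^{-1/m})$ for every $Q$. The second part of Fact 2 gives the lower bound.

For the $\ell_1$ norm and $G=LB_2$, take $A=LI$. Then $\Gamma=O(L\sqrt{\log d})$ and $w=L$, so Theorem 3 gives $O(d+L\log d)$.

For the matching lower bound, we use the usual elimination argument for experts. Start with $J=\{1,\dots,d\}$. While $n=|J|\ge2$, draw $i$ uniformly from $J$, present

$$f(x)=\frac L2\Big(|x^{(i)}|+\frac1n\Big|1-\sum_{j\in J}x^{(j)}\Big|\Big),$$

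and remove $i$ from $J$. Here $x^{(j)}$ is the $j$th coordinate of $x$. Each function is $L$-Lipschitz in the Euclidean norm and vanishes at the coordinate vector of the last surviving index. So $C_{\rm OPT}\le1$.

For any $x$ chosen before $i$ is drawn, the triangle inequality gives $\mathbb Ef(x)\ge L/(2n)$. Summing over $n=2,\dots,d$ gives $\Omega(L\log d)$, and Theorem 4 supplies the term $\Omega(d)$. ∎

## Appendix F: Proof of Theorem 6

**Upper bound.** Replace each $f_t$ by $k$ consecutive copies of $f_t/k$, and simulate the stale algorithm on this sequence with Lipschitz constant $L/k$. This takes $k$ queries to $f_t$. Play the queried point with the smallest value.

The hitting cost is at most that of the simulation, because a minimum is at most an average. The switching cost is also at most that of the simulation, because the actions form a subsequence of its points. The offline optimum of the new sequence is at most $C_{\rm OPT}$. Theorem 3 now gives the bound.

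**Lower bound.** The term $\Omega(d)$ comes from Theorem 4. For the other term, we repeat a standard sign-guessing instance from oracle complexity [16] on disjoint blocks of coordinates.

Take $\lfloor d/(4k)\rfloor\ge d/(8k)$ disjoint blocks $J_t$ of $4k$ coordinates. Draw independent uniform signs $\varepsilon_i$, and set

$$f_t(x)=L\max_{i\in J_t}\big(d^{-1/2}-\varepsilon_ix^{(i)}\big)_+ .$$

All these functions vanish at $\varepsilon/\sqrt d$, so $C_{\rm OPT}\le1$.

To answer a query at $x$, scan $J_t$ in decreasing order of $|x^{(i)}|$, breaking ties by index. Stop at the first $i$ with $\varepsilon_i\ne\operatorname{sign}x^{(i)}$, where $\operatorname{sign}0=1$. This index attains the maximum, so it determines the value and a subgradient. If there is no such index, the whole block has been inspected. In either case, the answer depends only on the inspected signs.

Each newly inspected sign ends the scan with probability $1/2$. So $k$ queries inspect at most $2k$ distinct signs in expectation. By Markov's inequality, with probability at least $1/2$ some sign $\varepsilon_i$ of the block remains uninspected. That sign is still uniform, so with conditional probability at least $1/2$ we have $\varepsilon_ix_t^{(i)}\le0$, and then $f_t(x_t)\ge L/\sqrt d$.

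Each block thus costs at least $L/(4\sqrt d)$ in expectation, and the total is at least $L\sqrt d/(32k)$. ∎
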